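# Learning over Multitask Graphs with Link Delays and Rate Limits: Near-Optimal Cooperation on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately $N$ networked agents can learn tasks that vary smoothly over a graph, when data arrive in a stream and each link has its own delay and bit rate. We answer the question for every network with symmetric links, up to polylogarithmic factors in both error and time. The network and the similarity weights are known. The costs are smooth and strongly convex with bounded condition number, the tasks are bounded, and the gradient noises obey a common variance bound. Fix any horizon $n$ long enough for local data to be informative and for each link to carry one bit per parameter. We construct a strategy that runs for $n$ times a polylogarithmic number of steps. Its mean-square error is within a factor $O(\log^4N)$ of the best worst-case error that any protocol can reach in $n$ steps on the same network. The competing protocol may use arbitrary coding and may know the smoothness level. Our strategy does not know this level, is designed offline in polynomial time, and consists of single-task learning inside randomly drawn teams. The result holds for Laplacian smoothness and for edge penalties of any fixed order $q\ge2$. For $1\le q<2$, which includes total variation, it holds when smoothness is constrained in expectation.

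**Index Terms.** Multitask distributed inference, smoothness prior, graph Laplacian, minimax error, communication constraints, moving cuts.

## I. Introduction

Agents that observe streaming data can reduce the effect of gradient noise by exchanging information with their neighbors. In single-task networks, all agents pursue one parameter vector [3]. In multitask networks, each agent has its own, and cooperation is justified by a prior that relates the tasks. A common prior states that a weighted sum of squared distances [1], [4], or of distances [5], between neighboring tasks is small.

Nassif, Vlaski, Richard, and Sayed [1], [2] studied a diffusion strategy for this setting with general strongly convex costs. They showed that its regularization strength $\eta$ moves the network from non-cooperative to single-task operation, and they proposed to find the best cooperation rule by optimizing over $\eta$. This optimizes within one family of recursions. It leaves open how much a given network can gain from smoothness, and which form of cooperation realizes that gain.

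The difficulty is that two structures interact. The similarity weights determine whose data are useful to an agent, while the links determine whose data can reach it in time. In addition, many different models compete for the same links. A link that easily supports the averaging of one model may be overwhelmed when many must cross it.

In this paper, we compare against *all* protocols on the *given* network, with arbitrary link delays, bit rates, and similarity weights. We show that single-task learning inside suitably drawn random teams is minimax optimal, up to polylogarithmic factors in error and in time. The network must be known in advance, and the conditions on the costs, the noise, and the horizon are Assumptions 1–3 below. For edge penalties of order below two, optimality refers to smoothness in expectation. The main step is a converse: whenever a greedy procedure for forming teams gets stuck, its final state proves that every protocol incurs a large error on some smooth tasks.

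Earlier works treat parts of this question. References [6], [7] bound the sample or communication complexity of Laplacian-regularized learning through spectral quantities, and [8] learns the task graph from data. Minimax rates for smooth graph signals have been derived when all data are available at one place [9], [10]. Even, Massoulié, and Scaman [11] show that the gain of an agent is governed by the number of agents with similar tasks, given pairwise discrepancies and unrestricted communication. Bit-constrained estimation of a common parameter at a fusion center is studied in [12], [13]. Tyurin [14] obtains near-optimal time complexities on arbitrary bandwidth-limited graphs, for a single model and among zero-respecting methods. To our knowledge, no earlier result matches upper and lower bounds for multitask learning on each network with delays and rate limits.

The closest work in technique is that of Haeupler, Wajc, and Zuzic [15], [16]. Building on [17], they introduced *moving cuts* and used them to prove optimality on every topology for packet delivery and for graph problems such as minimum spanning trees. We use their simulation argument. In packet delivery, the pairs that must communicate are prescribed. Here they are not, since an agent may learn from any sufficiently similar agents, and the converse must exclude all such choices at once. The view of Laplacian smoothing as averaging over random clusters appears in [18]. Other standard tools are credited where they are used.

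**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $w=\mathrm{col}\{w_1,\dots,w_N\}$ for a network vector with blocks in $\mathbb R^M$. The letter $c$ denotes an absolute constant whose value may change between occurrences. Information is measured in bits.

## II. Distributed Inference under Smoothness Priors and Communication Constraints

### A. Problem formulation

Consider a set $\mathcal N$ of $N\ge2$ agents joined by a connected undirected network. Link $e$ has an integer delay $\tau_e\ge1$ and a rate $B_e\in\{1,2,\dots\}\cup\{\infty\}$. At each time $i=1,2,\dots$, agent $k$ observes a sample $x_{k,i}$ and reads the messages sent to it over each link $e$ at time $i-\tau_e$. It then sends a string of $B_e$ bits over each of its links. A link with $B_e=\infty$ carries arbitrary real vectors. A *protocol* specifies the messages and the final estimate $\widehat w_k$ of each agent. These may be arbitrary functions of what the agent has seen and of a shared random variable that is independent of the data.

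Agent $k$ seeks the minimizer $w_k^o$ of the risk $J_k(w_k)=\mathbb E\,Q_k(w_k;x_{k,i})$.

**Assumption 1** (Costs). Each $J_k$ is twice differentiable, with $I_M\le\nabla^2J_k\le\kappa I_M$ and $\|w^o_k\|\le D$.

**Assumption 2** (Gradient noise). The samples are independent over agents and time. For $\|v\|\le D$, the vector $\nabla Q_k(v;x_{k,i})-\nabla J_k(v)$ has zero mean and mean-square norm at most $\sigma^2$, where $\sigma>0$.

The lower Hessian bound is normalized to one by scaling the costs. On the ball of radius $D$, the second-order noise condition in [1] gives a bound of the form in Assumption 2.

The tasks are related through symmetric weights $a_{k\ell}\ge0$. The pairs $\mathcal P=\{\{k,\ell\}:k\ne\ell,\ a_{k\ell}>0\}$ form a connected graph, which may differ from the communication network. For $q\ge1$ and $S>0$, let

$$
S_q(w)\triangleq\sum_{\{k,\ell\}\in\mathcal P}a_{k\ell}\|w_k-w_\ell\|^q,\qquad 
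\mathcal W(S)\triangleq\Big\{w:\ S_q(w)\le S,\ \max_k\|w_k\|\le D\Big\}.\tag{1}
$$

For $q=2$, this is the Laplacian smoothness measure of [1]. For $q=1$, it is the total variation.

Our benchmark is the *Gaussian problem*, in which $x_{k,i}$ is Gaussian with mean $w_k^o$ and covariance $(\sigma^2/M)I_M$, and $Q_k(v;x)=\frac12\|v-x\|^2$. Its minimax error at time $n$ is

$$
R(n,S)\triangleq\inf_{\text{protocols stopping at time }n}\ \ \sup_{w^o\in\mathcal W(S)}\mathbb E\|\widehat w-w^o\|^2 .\tag{2}
$$

The Gaussian problem satisfies Assumptions 1 and 2. Hence no protocol can guarantee an error below $R(n,S)$ at time $n$ under these assumptions.

**Assumption 3** (Horizon). The horizon satisfies $n\ge\sigma^2/D^2$, and $nB_e\ge M$ for every link.

The first condition says that $n$ local samples are at least as informative as the bound $D$. The second says that each link can carry one bit per parameter during the *entire* horizon.

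To treat all orders $q$ together, we introduce

$$
\overline R(n,S)\triangleq\sup_{t\ge1}\frac{R(n,tS)}{t}.\tag{3}
$$

We also define $R_{\rm av}(n,S)$ as in (2), but with the supremum taken over random tasks that satisfy $\max_k\|w_k^o\|\le D$ and $\mathbb E\,S_q(w^o)\le S$.

**Lemma 1** (Benchmarks). *If $q\ge2$, then $\overline R(n,S)=R(n,S)$. For every $q\ge1$, we have $\overline R(n,S)\le R_{\rm av}(n,S)$, and $\overline R(n,tS)\le t\,\overline R(n,S)$ for $t\ge1$.*

*Proof.* See Appendix A. ∎

### B. Summary of main results

Throughout the paper,

$$
\nu\triangleq\lceil\log_2(2N)\rceil,\qquad \epsilon_m\triangleq\frac{\sigma}{\sqrt{nm}},\qquad \Lambda\triangleq\Big\lceil\log_2\frac{2NMn\kappa D}{\epsilon_1}\Big\rceil .\tag{4}
$$

Here $\epsilon_m$ is the accuracy obtained by pooling the data of $m$ agents. Note that $2\le\nu\le\min\{N,\Lambda\}$ and $2N\le2^\nu<4N$.

**Theorem 1** (Near-optimal cooperation on every network). *Let $q\ge1$ and let Assumptions 1–3 hold. There is a randomized protocol, determined by the network, the weights, and $(q,n,M,\kappa,\sigma,D)$, that stops at a time*

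$$
T\le c\,\kappa\,\nu^5\Lambda^4\,n\tag{5}
$$

*and satisfies, for every $S>0$ and every problem with $S_q(w^o)\le S$,*

$$
\boxed{\ \mathbb E\|\widehat w-w^o\|^2\le c\,\kappa^2q^2\nu^4\ \overline R(n,S).\ }\tag{6}
$$

*For $q\ge2$, the quantity $\overline R(n,S)$ equals the minimax error $R(n,S)$. The protocol can be designed offline, without data, in expected time polynomial in $N$, $M$, $n$, $\Lambda$, and the logarithm of the ratio between the largest and smallest positive weights. Real arithmetic and powers are counted at unit cost.*

For random tasks with $\mathbb E\,S_q(w^o)\le S$, apply (6) conditionally, with $\max\{S,S_q(w^o)\}$ in place of $S$. By Lemma 1, the error is then at most $2c\kappa^2q^2\nu^4R_{\rm av}(n,S)$. This is the sense in which the protocol is near-optimal for $1\le q<2$.

The factors in (5) and (6) do not depend on the topology, weights, delays, or rates. Up to these factors, the theorem has three consequences. General smooth strongly convex costs are no harder than Gaussian means. Knowledge of the smoothness level is unnecessary. Coding inside the network gains nothing over forwarding and adding gradients.

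The theorem compares the error at time $T$ with the optimum at time $n$. It makes no claim at equal times, and $R(n,S)$ can drop abruptly as $n$ grows.

### C. Teams and adaptive strategy

We first describe the communication patterns used by the strategy. Let

$$
h\triangleq10\nu n,\qquad K_e\triangleq5120\,\nu^2\,nB_e/M\ \ge1 .\tag{7}
$$

A *layer* is a list of simple paths in the network. Each path has total delay at most $h$, and at most $K_e\log_2(4h)$ of the paths use link $e$.

An *$m$-plan* is a possibly empty family of disjoint rooted trees whose vertices are agents, with the following properties:

- Each tree contains a distinguished set of $m$ agents, called its *team*.
- Each non-root vertex is joined to its parent by a path in the network. This path may pass through any agents.
- The paths are arranged into at most $3\nu^2$ ordered layers. The path from an agent to its parent lies in a later layer than the paths from its children.

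An agent that belongs to a tree is *served*, and $\mathcal C(k)$ denotes the team of its tree. We define the mismatch of agent $k$ and the number of poorly matched agents by

$$
\beta_k(w)\triangleq\frac1m\sum_{\ell\in\mathcal C(k)}\|w_k-w_\ell\|,\qquad 
F_m(w)\triangleq\big|\{k:\ \beta_k(w)>\alpha\epsilon_m\}\big|,\qquad\alpha\triangleq5q\nu,\tag{8}
$$

with $\beta_k=\infty$ if $k$ is not served.

The strategy uses one plan for each size $m=1,2,4,\dots,2^\nu$. For $m=1$, each agent is its own team. For $m=2^\nu>N$, nobody is served.

**Adaptation and combination.** For a given plan, all agents in a tree hold a common iterate $v$, initially zero. Each team member $\ell$ averages $n$ fresh stochastic gradients at $v$. It projects the average onto the ball of radius $2\kappa D+\epsilon_1\sqrt N$ and rounds each entry to the nearest multiple of $\epsilon_1/\sqrt{NM}$. Call the result $g_\ell$. These vectors are summed exactly up the tree, and the sum is sent back down. Every agent in the tree then sets

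$$
v\leftarrow\Pi_D\Big(v-\frac1{\kappa m}\sum_{\ell\in\mathcal C}g_\ell\Big),\tag{9}
$$

where $\mathcal C$ is the team and $\Pi_D$ is the projection onto the ball of radius $D$. A *run* consists of $\lceil\kappa\Lambda\rceil$ such iterations.

**Repetition.** Each plan is used for $2\Lambda+1$ independent runs. Among their results, a served agent $k$ selects the one around which the smallest ball contains $\Lambda+1$ results, and calls it $v_{k,m}$. This is the median device of [25].

**Choice of team size.** Let $\theta_m\triangleq96\kappa\alpha\epsilon_m$. Agent $k$ sets $\widehat w_{k,1}=v_{k,1}$ and

$$
\widehat w_{k,2m}=\text{projection of }v_{k,2m}\text{ onto the ball of radius }2\theta_m\text{ centered at }\widehat w_{k,m}.\tag{10}
$$

If $k$ is not served at size $2m$, it sets $\widehat w_{k,2m}=\widehat w_{k,m}$. The output is $\widehat w_k=\widehat w_{k,2^\nu}$.

Rule (10) is a variant of Lepski's method [26]. The team size plays the role that $\eta$ plays in [1], but each agent now chooses its own operating point from the data.

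## III. Network Performance Limits

We first bound the error of the strategy in terms of the counts $F_m$. We then show that an accurate protocol of any kind implies the existence of plans with small counts.

### A. Error attained by given plans

**Theorem 2** (Achievability). *Under Assumptions 1–3, fix any $m$-plans for $m=2,4,\dots,2^\nu$. The strategy of Section II-C can be implemented within the time (5), and*

$$
\mathbb E\|\widehat w-w^o\|^2\le c\,\kappa^2q^2\nu^2\sum_{m=2,4,\dots,2^\nu}\epsilon_m^2\,F_m(w^o).\tag{11}
$$

*Proof.* See Appendix B. ∎

### B. Formation of teams

Suppose for now that dissimilarity between agents is described by a metric $d$ on $\mathcal N$ with

$$
\sum_{\{k,\ell\}\in\mathcal P}a_{k\ell}\,d(k,\ell)^q\le1.\tag{12}
$$

We use the following classical decomposition [19] twice, once for $d$ and once for a distance in the network.

**Lemma 2** (Ball growing). *Let $X$ be a set of at most $N$ points in a metric space, and let $\rho>0$. There are nonempty subsets of $X$, each of diameter at most $2\nu\rho$, that are more than $\rho$ apart and together contain at least half of $X$.*

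*Proof.* Pick a remaining point, and let $b_t$ be the number of remaining points within distance $t\rho$ of it. The smallest integer $t\ge0$ with $b_{t+1}\le2b_t$ is at most $\log_2N$. Keep the remaining points within $t\rho$ as a subset, delete all points within $(t+1)\rho$, and repeat. ∎

Plans are built in *rounds*. A round receives a size $m\in\{2,4,\dots,2^\nu\}$, the nonempty set $U$ of agents not yet served, and a radius $r>0$. All ties are broken by a fixed rule.

1. Apply Lemma 2 to $(U,d)$ with $\rho=2r$. Call the resulting subsets *cores* $X_j$. The *halo* of $X_j$ is $Y_j=\{k\in\mathcal N:d(k,X_j)\le r\}$. The halos are disjoint. Each core agent starts as a group of size one and is its *leader*.

2. Perform stages $s=0,\dots,\log_2m-1$. At the start of stage $s$, the leaders of the groups of size $2^s$ are *waiting*. If $f_e$ paths selected so far in this stage use link $e$, give that link the length
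$$
\lambda_e=\big\lfloor\tau_e\,2^{f_e/K_e}\big\rfloor .\tag{13}
$$
While possible, select a simple path of length at most $h$ from a waiting leader $z\in X_j$ to one of the following targets.
   - *An agent in $Y_j\setminus U$.* This agent becomes the parent of $z$. The group of $z$ joins its tree and is served, and $z$ stops waiting.
   - *Another waiting leader $z'\in X_j$.* The two groups merge, and both leaders stop waiting. A fair coin chooses one of them to lead the new group and to be the parent of the other.

   When no such path remains, the groups whose leaders are still waiting are *dropped*. Their agents stay unserved and their paths are discarded.

3. Each group that reaches size $m$ becomes a new tree and is the team of that tree.

The round *succeeds* if it serves at least $|U|/4$ agents. Lengths that grow exponentially with the load are standard in online routing [20].

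The next lemma is the central step. It links this greedy procedure to the infimum over all protocols in (2).

**Lemma 3** (A small minimax error forces success). *Under Assumption 3, let $d$ satisfy (12) and let $\delta=\epsilon_m/8$. If*

$$
R\big(n,(\delta/r)^q\big)<\frac{\delta^2|U|}{160},\tag{14}
$$

*then the round succeeds with probability at least $1/2$.*

*Proof.* See Appendix C. ∎

The idea is to place an independent random task of size $\delta$ on each core. Most dropped leaders have too few relevant samples nearby, so they can learn their task only from bits that come from far away. The final lengths (13) define a moving cut that lets few such bits through. Thus few dropped leaders can be accurate. Since leaders are drawn at random from their groups, many dropped agents would imply many inaccurate agents, contrary to (14).

### C. Plans that suit all smooth tasks

A single metric does not describe all of $\mathcal W(S)$, because different smooth vectors vary across different pairs. We therefore build plans for a sequence of metrics and draw one of them at random.

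**Theorem 3** (Converse). *Under Assumption 3, let $q\ge1$ and $m\in\{2,4,\dots,2^\nu\}$. One can sample, in polynomial time and without knowing $S$, a random $m$-plan such that*

$$
\epsilon_m^2\ \mathbb E\,F_m(w)\le c\,\nu\,\overline R(n,S)\qquad\text{for all }S>0\text{ and all }w\in\mathcal W(S).\tag{15}
$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* Draw the $\nu$ plans from Theorem 3, independently of the data. Take the expectation of (11) and insert (15). The claim for $q\ge2$ is Lemma 1. The design consists of sampling the plans and computing the schedules in Appendix B, and both take expected polynomial time. ∎

Theorems 2 and 3 also describe the performance limit without reference to data or protocols. Define

$$
\Phi(n,S)\triangleq\max_{m=2,4,\dots,2^\nu}\ \frac{\sigma^2}{nm}\ \inf_{\text{random }m\text{-plans}}\ \sup_{w\in\mathcal W(S)}\mathbb E\,F_m(w).\tag{16}
$$

For $q\ge2$, and with $T$ as in Theorem 1 for $\kappa=1$, they give

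$$
\frac{R(T,S)}{c\,q^2\nu^3}\ \le\ \Phi(n,S)\ \le\ c\,\nu\,R(n,S).\tag{17}
$$

In this sense, the error of the network is set by the number of agents that cannot be simultaneously connected to $m$ similar agents. Each of them costs $\sigma^2/(nm)$.

## IV. Illustrative Example

We show that no tuning of the diffusion strategy of [1] can give a guarantee like Theorem 1. Consider the Gaussian problem with $q=2$ on a star with unit weights, unit delays, and unlimited rates. Let $n\ge3$. The hub can collect the sample means at time $n-2$ and return their average. Since the sum of squared distances to the mean task is at most the sum of squared distances to the task of the hub,

$$
R(n,S)\le S+\frac{\sigma^2}{n-2}.\tag{18}
$$

Let $L$ be the Laplacian and $C=I_N-\mu\eta L$. The stability condition in [1] reads $0\le\mu\eta\le2/N$. Started at zero, the diffusion iterate at time $T$ is $\sum_{j=1}^T\gamma_j(C^j\otimes I_M)x_{T+1-j}$, where $\gamma_j=\mu(1-\mu)^{j-1}$ and $x_i=\mathrm{col}\{x_{k,i}\}$.

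Suppose that $n\le T\le N/8$. The matrix $L$ has the eigenvalue one with multiplicity $N-2$. Hence $\mathrm{Tr}(C^{2j})\ge(N-2)(1-4T/N)\ge N/4$ for $j\le T$. Let all tasks equal one vector of norm $D$, and put $\gamma=\sum_j\gamma_j$. Using $D^2\ge\sigma^2/T$, the mean-square error of diffusion is

$$
ND^2(1-\gamma)^2+\sigma^2\sum_{j=1}^T\gamma_j^2\,\mathrm{Tr}(C^{2j})\ \ge\ \frac{N\sigma^2}{T}\Big((1-\gamma)^2+\frac{\gamma^2}4\Big)\ \ge\ \frac{N\sigma^2}{5T}.\tag{19}
$$

This is the non-cooperative order, for every admissible $\mu$ and $\eta$. Now let $S\le\sigma^2/n$, and let $N$ grow with the other parameters fixed. By (6) and (18), diffusion is worse than the team strategy by a factor $N/\mathrm{polylog}(N)$ when both stop at the time $T$ of Theorem 1.

## V. Conclusion

We determined the minimax error of learning smooth tasks over any known network with symmetric delays and rate limits, up to polylogarithmic factors in error and time and under Assumptions 1–3. Single-task learning in random teams attains this limit without knowledge of the smoothness level.

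The constants and logarithmic exponents are large and have not been optimized, so the strategy is not proposed for small networks. Its design is centralized, the tasks are static, and the benchmark uses one noise bound for all agents. For $q<2$, we have not shown that $\overline R$ can be replaced by $R$ in (6). Removing these restrictions remains open.

## Appendix A: Proof of Lemma 1

Let $t\ge1$ and $w^o\in\mathcal W(tS)$. Each agent divides its samples by $t^{1/q}$ and adds independent Gaussian noise to restore the covariance $(\sigma^2/M)I_M$. This produces a Gaussian problem with tasks $w^o/t^{1/q}\in\mathcal W(S)$. Running any protocol on it and multiplying the output by $t^{1/q}$ shows that $R(n,tS)\le t^{2/q}R(n,S)$. For $q\ge2$, the supremum in (3) is therefore attained at $t=1$.

Next, take any $w\in\mathcal W(tS)$. Let $w^o=w$ with probability $1/t$, and $w^o=0$ otherwise. Then $\mathbb E\,S_q(w^o)\le S$, which gives $R_{\rm av}(n,S)\ge R(n,tS)/t$. The last claim follows directly from (3). ∎

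## Appendix B: Proof of Theorem 2

**Step 1: Running time.** In units of the rounding step, each partial sum of the $g_\ell$ has integer entries of $b=O(\Lambda)$ bits. In each layer, we must therefore move $bM$ bits along every path. We use random starting times, as in [21].

Divide time into frames of $\Delta=\lceil3072\,\nu b\log_2(4h)\rceil$ steps. Give every bit an independent starting frame, uniform in $\{1,\dots,h\}$. A bit sent over link $e$ in frame $t$ is forwarded in frame $t+\tau_e$, by the start of which it has arrived. All bits are delivered within $2h$ frames.

For a link of finite rate, the number of bits assigned to it in a given frame is a sum of independent indicators. By (7), its mean is at most

$$
\frac{bMK_e\log_2(4h)}{h}=512\,\nu bB_e\log_2(4h)\le\frac{\Delta B_e}6 .
$$

A sum of independent indicators with mean at most $x/6$ reaches $x$ with probability at most $2^{-x}$ [28, Theorem 4.4]. There are at most $N^2h$ pairs of a link and a frame, and $N^2h\,2^{-\Delta}<1/2$. Thus, with probability above $1/2$, no link is assigned more than the $\Delta B_e$ bits that it can send in a frame. A valid schedule is found offline by resampling. The same argument applies to the reversed paths.

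One layer takes $2h\Delta=O(n\nu^2\Lambda^2)$ steps. One iteration needs $n$ steps of sampling and at most $6\nu^2$ layers. There are $O(\kappa\Lambda)$ iterations per run, $O(\Lambda)$ runs per size, and $O(\nu)$ sizes. This gives (5).

**Step 2: One run.** Fix a team $\mathcal C$ of size $m\le N$. Let $J_{\mathcal C}=\frac1m\sum_{\ell\in\mathcal C}J_\ell$, and write $\frac1m\sum_{\ell}g_\ell=\nabla J_{\mathcal C}(v)+\zeta$. The error $\zeta$ has three sources.

- Conditionally on $v$, the averaged gradient noise has mean norm at most $\epsilon_m$.
- Let $s_\ell$ be the noise in the average formed by member $\ell$. Since $\|\nabla J_\ell(v)\|\le2\kappa D$, the projection moves that average by at most $(\|s_\ell\|-\epsilon_1\sqrt N)_+\le\|s_\ell\|^2/(4\epsilon_1\sqrt N)$. The mean of this quantity is at most $\epsilon_1/(4\sqrt N)$.
- Rounding moves each vector by at most $\epsilon_1/(2\sqrt N)$.

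Hence $\mathbb E\|\zeta\|\le2\epsilon_m$.

Let $k$ be served by $\mathcal C$. Since $\nabla J_\ell(w_\ell^o)=0$, we have $\|\nabla J_{\mathcal C}(w_k^o)\|\le\kappa\beta_k(w^o)$. By Assumption 1, the map $v\mapsto v-\nabla J_{\mathcal C}(v)/\kappa$ is Lipschitz with constant $1-1/\kappa$. The projection $\Pi_D$ is non-expansive and fixes $w_k^o$. The updated iterate $v^+$ therefore satisfies

$$
\mathbb E\|v^+-w_k^o\|\le\Big(1-\frac1\kappa\Big)\mathbb E\|v-w_k^o\|+\beta_k(w^o)+\frac{2\epsilon_m}{\kappa}.
$$

Since $e^{-\Lambda}D\le\epsilon_m$, at the end of a run we have

$$
\mathbb E\|v-w_k^o\|\le\kappa\beta_k(w^o)+3\epsilon_m.\tag{20}
$$

**Step 3: Repetition.** Suppose that $\beta_k(w^o)\le\alpha\epsilon_m$. Then (20) is at most $2\kappa\alpha\epsilon_m$. By Markov's inequality, a run misses $w_k^o$ by more than $\theta_m/3$ with probability at most $1/16$. The probability that at least $\Lambda+1$ runs do so is at most $2^{2\Lambda+1}16^{-\Lambda-1}\le4^{-\Lambda}$.

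Otherwise, at least $\Lambda+1$ results lie within $\theta_m/3$ of $w_k^o$. The selected ball then has radius at most $2\theta_m/3$ and contains one of these results. Therefore

$$
\mathbb P\big(\|v_{k,m}-w_k^o\|>\theta_m\big)\le4^{-\Lambda}.\tag{21}
$$

**Step 4: Choice of team size.** Let $m_k$ be the smallest size at which $\beta_k(w^o)>\alpha\epsilon_m$, so that $2\le m_k\le2^\nu$. By (21), with probability at least $1-\nu4^{-\Lambda}$, we have $\|v_{k,m}-w_k^o\|\le\theta_m$ for all $m<m_k$. On this event, the projections in (10) are inactive at these sizes, so $\widehat w_{k,m_k/2}=v_{k,m_k/2}$. Each later step from $m$ to $2m$ moves the estimate by at most $2\theta_m$. Thus

$$
\|\widehat w_k-w_k^o\|\le\Big(1+\frac2{1-2^{-1/2}}\Big)\theta_{m_k/2}\le8\sqrt2\,\theta_{m_k}.
$$

Off this event the error is at most $2D$, because every estimate lies in the ball of radius $D$. At most $F_m(w^o)$ agents have $m_k=m$. Summing over the agents gives

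$$
\mathbb E\|\widehat w-w^o\|^2\le128\sum_{m=2,4,\dots,2^\nu}\theta_m^2F_m(w^o)+4D^2N\nu4^{-\Lambda}.
$$

The last term is at most $\epsilon_1^2$. Since $F_{2^\nu}=N$, we have $\epsilon_1^2<4\epsilon_{2^\nu}^2F_{2^\nu}(w^o)$, and (11) follows. ∎

## Appendix C: Proof of Lemma 3

**Step 1: A smooth random task.** We use a hypercube prior in the manner of Assouad [27]. Give each core an independent vector $\xi_j$, uniform on $\{-1,1\}^M$, and set

$$
w_k^o=\frac{\delta}{\sqrt M}\Big(1-\frac{d(k,X_j)}r\Big)\xi_j\quad\text{for }k\in Y_j,\qquad w_k^o=0\quad\text{outside the halos}.\tag{22}
$$

We claim that $\|w_k^o-w_\ell^o\|\le(\delta/r)\,d(k,\ell)$. Unless $k$ and $\ell$ lie in two different halos, this holds because $(1-d(\cdot,X_j)/r)_+$ is $1/r$-Lipschitz. If $k\in Y_j$ and $\ell\in Y_{j'}$ with $j\ne j'$, then $d(X_j,X_{j'})>2r$ gives

$$
\|w_k^o\|+\|w_\ell^o\|=\frac\delta r\big(2r-d(k,X_j)-d(\ell,X_{j'})\big)\le\frac\delta r\,d(k,\ell).
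$$

By (12) and $\delta\le D$, every realization of $w^o$ belongs to $\mathcal W((\delta/r)^q)$.

By (14), some protocol has error below $\delta^2|U|/160$ at time $n$ on the Gaussian problem with this prior. Fix such a protocol. Call a core agent *good* if $\mathbb E\|\widehat w_k-w_k^o\|^2\le\delta^2/10$, where the expectation includes the prior, and *bad* otherwise. There are fewer than $|U|/16$ bad agents. These labels do not depend on the coins of the round.

**Step 2: Groups with bad leaders.** Consider the total size of all groups whose leader is bad, where dropped and served groups keep their last leader. Initially, this is the number of bad agents. A merge joins two groups of equal size and picks the leader by a fair coin. The total is therefore a martingale with a bounded number of steps. By Markov's inequality, with probability at least $1/2$,

$$
\text{the dropped groups with bad leaders contain at most }|U|/8\text{ agents.}\tag{23}
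$$

Steps 3–6 hold for every outcome of the coins. Fix an outcome and a stage $s$. Let "dist" denote network distance under the lengths (13) at the end of that stage.

**Step 3: Leaders with many relevant agents nearby.** For a leader $z\in X_j$ dropped at stage $s$, let

$$
V(z)=\{k\in Y_j:\ \mathrm{dist}(z,k)\le h/2\}.
$$

No further path can be selected. Hence $V(z)\subseteq U$, and two such leaders from the same core are more than $h$ apart. Since the halos are disjoint, all the sets $V(z)$ are disjoint.

Call $z$ *crowded* if $|V(z)|>16m$. Each stage has at most $|U|/(16m)$ crowded leaders. Since $\sum_s2^s<m$,

$$
\text{the dropped groups with crowded leaders contain at most }|U|/16\text{ agents.}\tag{24}
$$

It remains to bound the size of the set $Z$ of leaders dropped at stage $s$ that are good and not crowded.

**Step 4: The total stretch is small.** Links of infinite rate keep the length $\tau_e$ and are omitted from the sums in this step. The quantity

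$$
\Psi=\sum_eB_e\tau_e\big(2^{f_e/K_e}-1\big)
$$

is zero at the start of the stage. We have $2^{1/K_e}-1\le1/K_e$ and $\tau_e2^{f_e/K_e}\le2\lambda_e$. Selecting a path of length at most $h$ therefore increases $\Psi$ by at most

$$
\sum_{e\in\text{path}}\frac{2\lambda_eB_e}{K_e}\le\frac{2hM}{5120\,\nu^2n}=\frac M{256\,\nu}.
$$

At most $|U|/2^s$ paths are selected in the stage. At its end,

$$
\sum_eB_e(\lambda_e-\tau_e)\le\Psi\le\frac{M|U|}{256\,\nu\,2^s}.\tag{25}
$$

**Step 5: The moving cut.** Apply Lemma 2 to $(Z,\mathrm{dist})$ with $\rho=2n$. This gives *cells* $Z_t$ of diameter at most $4\nu n$ that cover at least half of $Z$. The sets $W_t=\{k:\mathrm{dist}(k,Z_t)\le n\}$ are disjoint. Because $4\nu n+n\le h/2$, the members of a cell belong to distinct cores, and

$$
W_t\cap Y_j\subseteq V(z)\qquad\text{whenever }z\in Z_t\cap X_j.\tag{26}
$$

We now follow the simulation argument of [15], [17]. Fix a cell and put $\phi(k)=\mathrm{dist}(k,Z_t)$. Call the pair $(k,i)$ *inside* if $1\le i\le n-\phi(k)$. Let $E_t$ be the list of messages that are received at an inside pair but sent from a pair that is not inside.

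A message sent from $\ell$ to $k$ over link $e$ at time $i$ belongs to this list only if $k\in W_t$ and

$$
n-\phi(\ell)<i\le n-\phi(k)-\tau_e .
$$

Since $\phi(\ell)\le\phi(k)+\lambda_e$, there are at most $\lambda_e-\tau_e$ such times. In particular, there are none on a link of infinite rate. So $E_t$ is a string with a fixed number $b_t$ of bits. The sets $W_t$ are disjoint, so each direction of each link contributes to at most one cell. By (25),

$$
\sum_tb_t\le2\Psi.\tag{27}
$$

Let $O_t$ denote the samples of the agents in $W_t$ up to time $n$. By induction on $i$, everything that agent $k$ has seen at an inside pair $(k,i)$ is determined by $O_t$, $E_t$, and the shared randomness. Indeed, each message that it receives either belongs to $E_t$ or was sent from an earlier inside pair. For $z\in Z_t$, the pair $(z,n)$ is inside. The estimates of all members of the cell are therefore determined by these three quantities.

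**Step 6: Counting information.** Let $\xi$ collect the $|Z_t|M$ independent signs of the cores that meet $Z_t$. Guess each sign by the sign of the corresponding entry of $\widehat w_z$, for $z\in Z_t$, and call the guesses $\widehat\xi$. By (22), a wrong guess contributes at least $\delta^2/M$ to the squared error. The members of $Z_t$ are good, so the average probability of a wrong guess is at most $1/10$. Independence of the signs, Fano's inequality, and concavity of the binary entropy $H_2$ give

$$
I(\xi;\widehat\xi)\ge|Z_t|M\big(1-H_2(1/10)\big)\ge|Z_t|M/2.\tag{28}
$$

On the other hand, Step 5 gives $I(\xi;\widehat\xi)\le I(\xi;O_t)+b_t$.

The pairs formed by $\xi_j$ and the samples in $Y_j$ are independent over $j$, and are independent of the samples outside the halos. Hence $I(\xi;O_t)$ is a sum of $|Z_t|$ terms, one for each core that meets $Z_t$. By (26), and since no member of $Z_t$ is crowded, each term involves at most $16mn$ samples. Mutual information is at most the average Kullback–Leibler divergence to any fixed law. Taking the zero-mean Gaussian law, each term is at most

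$$
16mn\cdot\frac{M\delta^2}{2\sigma^2\ln2}=\frac M{8\ln2}\le\frac M4 .
$$

Together with (28), this gives $b_t\ge|Z_t|M/4$. Summing over the cells and using (25) and (27), we obtain

$$
|Z|\le2\sum_t|Z_t|\le\frac{16\Psi}M\le\frac{|U|}{16\,\nu\,2^s}.
$$

The groups led by $Z$ have size $2^s$, and there are at most $\nu$ stages. Thus the dropped groups with good, uncrowded leaders contain at most $|U|/16$ agents in total.

Adding (23) and (24), at most $|U|/4$ agents are dropped, with probability at least $1/2$. The cores contain at least $|U|/2$ agents, and every core agent that is not dropped is served. ∎

## Appendix D: Proof of Theorem 3

**Step 1: A plan for one metric.** Let $d$ satisfy (12). Let $d_{\min}$ and $d_{\max}$ be the smallest and largest distances between distinct agents. Start with $U_1=\mathcal N$.

Given a nonempty $U_g$, perform the following *search*. Try the radii $d_{\min}/2,\ d_{\min},\ 2d_{\min},\dots$ in order, ending with the first one that is at least $d_{\max}$. For each radius, attempt $5\nu$ independent rounds. Accept the first successful round, call its radius $r_g$, and let $U_{g+1}$ be the set of agents still unserved. The construction stops when everybody is served or a search fails.

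Since $|U_{g+1}|\le\frac34|U_g|$, there are at most $3\nu$ searches.

The result is an $m$-plan. A selected path has delay at most its length, hence at most $h$. A link can be selected only while $2^{f_e/K_e}\le2h$, so its final load in a stage is at most $K_e\log_2(2h)+1\le K_e\log_2(4h)$. Each stage therefore gives a layer. Order the accepted rounds from last to first, and the stages of each round from first to last. This gives at most $3\nu^2$ layers in the required order.

Put $\varrho_g=5\nu(r_1+\dots+r_g)$. If $k$ is served in round $g$, then

$$
d(k,\ell)\le\varrho_g\qquad\text{for all }\ell\in\mathcal C(k).\tag{29}
$$

Indeed, a new team lies in one core, whose diameter is at most $4\nu r_g$. An agent that joins an existing tree is within $4\nu r_g+r_g\le5\nu r_g$ of an agent of that tree served earlier, and (29) follows by induction.

**Step 2: Size of the radii.** Call a search *timely* if it succeeds no later than at the first listed radius whose success probability is at least $1/2$. If there is no such radius, the search is timely by convention. Conditionally on the past, a search fails to be timely with probability at most $2^{-5\nu}$. This notion does not involve $S$.

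Fix $S>0$, let $\delta=\epsilon_m/8$, and define

$$
u\triangleq\frac{320\,\overline R(n,S)}{\delta^2}.\tag{30}
$$

We first check that $u\ge1$. A round with size $2^\nu>N$ and $U=\mathcal N$ can never succeed, whatever its radius. Lemma 3 thus gives $R(n,S)\ge(\epsilon_{2^\nu}/8)^2N/160$. Hence $u\ge2mN/2^\nu>m/2\ge1$.

Now suppose that all searches are timely. Call an index $g$ *regular* if $|U_g|\ge u$, and for such $g$ put

$$
r_g^\star=\delta\Big(\frac u{S|U_g|}\Big)^{1/q}.
$$

For $r\ge r_g^\star$, definition (3) gives

$$
R\big(n,(\delta/r)^q\big)\le R\Big(n,\frac{|U_g|}{u}S\Big)\le\frac{|U_g|}u\,\overline R(n,S)=\frac{\delta^2|U_g|}{320}.
$$

By Lemma 3, every radius $r\ge r_g^\star$ succeeds with probability at least $1/2$.

A round with $r<d_{\min}/2$ has singleton cores and halos and serves nobody, so $r_g^\star\ge d_{\min}/2$. All radii $r\ge d_{\max}$ give the same procedure. Consequently, some listed radius not exceeding $2r_g^\star$ has success probability at least $1/2$. The search therefore succeeds, with $r_g\le2r_g^\star$. In particular,

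$$
\text{fewer than }u\text{ agents are not served in a regular round.}\tag{31}
$$

For regular $g$ and $g'\le g$, we have $r_{g'}^\star\le(3/4)^{(g-g')/q}\,r_g^\star$. Also, $1-(3/4)^{1/q}\ge1/(4q)$. Summing the geometric series gives $\varrho_g\le40q\nu\,r_g^\star$. Since $40q\nu\delta=\alpha\epsilon_m$, we obtain

$$
|U_g|\,\varrho_g^q\le(\alpha\epsilon_m)^q\,\frac uS\qquad\text{for every regular }g.\tag{32}
$$

**Step 3: From a metric to arbitrary tasks.** We use a weighted path argument of the kind found in [22]. Let $P=|\mathcal P|$, and let $\pi$ be a probability vector on $\mathcal P$ with $\pi_p\ge1/(2P)$. Give the pair $p$ the length $d_p=(\pi_p/a_p)^{1/q}$, and let $d$ be the shortest-path metric on the similarity graph. This metric satisfies (12).

Build a plan for $d$ as in Step 1. Choose a shortest path $\Gamma_{k\ell}\subseteq\mathcal P$ between any two agents, and define

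$$
y_p\triangleq\sum_g\frac1{|U_g|}\sum_{k\in U_g\setminus U_{g+1}}\frac1m\sum_{\ell\in\mathcal C(k):\ p\in\Gamma_{k\ell}}\frac{d_p}{\varrho_g\,\pi_p},
$$

where $g$ runs over the accepted rounds. By (29),

$$
\sum_p\pi_py_p\le3\nu,\qquad\text{and hence}\qquad0\le y_p\le6\nu P.\tag{33}
$$

For any $w$, let $\nabla_pw$ denote the difference between the two blocks of $w$ indexed by $p$. Hölder's inequality gives

$$
\|w_k-w_\ell\|^q\le d(k,\ell)^{q-1}\sum_{p\in\Gamma_{k\ell}}\frac{d_p}{\pi_p}\,a_p\|\nabla_pw\|^q .
$$

Combining this with (29) and Jensen's inequality, we get

$$
\sum_g\ \sum_{k\in U_g\setminus U_{g+1}}\frac{\beta_k(w)^q}{|U_g|\,\varrho_g^q}\ \le\ \sum_py_p\,a_p\|\nabla_pw\|^q.\tag{34}
$$

Suppose again that all searches are timely. By (32), an agent served in a regular round with $\beta_k(w)>\alpha\epsilon_m$ contributes more than $S/u$ to the left side of (34). With (31), this yields

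$$
F_m(w)\le u+\frac uS\sum_py_p\,a_p\|\nabla_pw\|^q.\tag{35}
$$

**Step 4: Averaging over metrics.** We make every $y_p$ small on average by multiplicative weights [24]. Räcke [23] uses the same principle to pass from distances to congestion.

Start with $\omega_p=1$ for all $p$, and repeat the following $2\nu P$ times. Set

$$
\pi_p=\frac{\omega_p}{2\sum_{p'}\omega_{p'}}+\frac1{2P},
$$

build a plan and its vector $y$ as in Step 3, and multiply each $\omega_p$ by $1+y_p/(6\nu P)$. Finally, output one of the $2\nu P$ plans uniformly at random.

By (33), each repetition multiplies $\sum_p\omega_p$ by at most $1+1/P$. The final sum is thus at most $Pe^{2\nu}$. Let $\bar y_p$ be the average of $y_p$ over the repetitions. Since $1+x\ge2^x$ on $[0,1]$, the final value of $\omega_p$ is at least $2^{\bar y_p/3}$. Using $\log_2P\le2\nu$, we obtain

$$
\bar y_p\le3\big(\log_2P+2\nu\log_2e\big)\le15\nu\qquad\text{for every }p.\tag{36}
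$$

There are at most $6\nu^2P\le3N^4$ searches in total. All of them are timely except with probability at most $3N^42^{-5\nu}\le1/N$, and on the exceptional event $F_m\le N$. For $w\in\mathcal W(S)$, relations (35) and (36) therefore give

$$
\mathbb E\,F_m(w)\le u+15\nu u+1\le16\nu u .
$$

By (30), this is (15).

The construction never uses $S$ or the function $R$. Each round requires polynomially many shortest-path computations. Each search tries $O(\log(Na_{\max}/a_{\min}))$ radii, where $a_{\max}$ and $a_{\min}$ are the largest and smallest positive weights. The total running time is therefore polynomial. ∎

## References

[1] R. Nassif, S. Vlaski, C. Richard, and A. H. Sayed, "Learning over multitask graphs – Part I: Stability analysis," arXiv:1805.08535, 2018.

[2] R. Nassif, S. Vlaski, C. Richard, and A. H. Sayed, "Learning over multitask graphs – Part II: Performance analysis," arXiv:1805.08547, 2018.

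[3] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

[4] J. Chen, C. Richard, and A. H. Sayed, "Multitask diffusion adaptation over networks," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[5] D. Hallac, J. Leskovec, and S. Boyd, "Network lasso: Clustering and optimization in large graphs," in *Proc. ACM SIGKDD*, 2015.

[6] W. Wang, J. Wang, M. Kolar, and N. Srebro, "Distributed stochastic multi-task learning with graph regularization," arXiv:1802.03830, 2018.

[7] A. Sadiev *et al.*, "Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes," arXiv:2107.07190, 2021.

[8] Z. Wan and S. Vlaski, "Decentralized multitask learning over learned task graphs," arXiv:2608.26989, 2026.

[9] A. Kirichenko and H. van Zanten, "Minimax lower bounds for function estimation on graphs," arXiv:1709.06360, 2017.

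[10] J.-C. Hütter and P. Rigollet, "Optimal rates for total variation denoising," arXiv:1603.09388, 2016.

[11] M. Even, L. Massoulié, and K. Scaman, "Sample optimality and all-for-all strategies in personalized federated and collaborative learning," arXiv:2201.13097, 2022.

[12] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and Y. Zhang, "Optimality guarantees for distributed statistical estimation," arXiv:1405.0782, 2014.

[13] Y. Zhu and J. Lafferty, "Distributed nonparametric regression under communication constraints," arXiv:1803.01302, 2018.

[14] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[15] B. Haeupler, D. Wajc, and G. Zuzic, "Network coding gaps for completion times of multiple unicasts," arXiv:1905.02805, 2019.

[16] B. Haeupler, D. Wajc, and G. Zuzic, "Universally-optimal distributed algorithms for known topologies," arXiv:2104.03932, 2021.

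[17] A. Das Sarma *et al.*, "Distributed verification and hardness of distributed approximation," *SIAM J. Comput.*, vol. 41, 2012.

[18] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay, "Graph Tikhonov regularization and interpolation via random spanning forests," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 7, 2021.

[19] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[20] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," in *Proc. IEEE FOCS*, 1993.

[21] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[22] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," *Ann. Appl. Probab.*, vol. 1, 1991.

[23] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *Proc. ACM STOC*, 2008.

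[24] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory Comput.*, vol. 8, 2012.

[25] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[26] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[27] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[28] M. Mitzenmacher and E. Upfal, *Probability and Computing*. Cambridge University Press, 2005.
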